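# How Many Deletions Does Non-Nestedness Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most influential sets (MIS) of different sizes need not be nested, and a procedure that deletes observations one at a time can miss their influence by an arbitrary factor. We ask how many additional deletions repair the loss. For the linear-fractional objective of residualized least squares, greedy selection matches the size-$k$ MIS after at most $2k-1$ deletions, on every dataset. If the MIS has total leverage $\lambda$, then $\lceil 2k/(1+\sqrt{1-\lambda})\rceil$ deletions also suffice. The first bound is attained for every $k$, and the second is attained up to rounding for every $k$ and $\lambda$. In the worst case, greedy selection is not the best ranking. Every dataset admits one that needs only $\frac{14}{9}k+O(\sqrt k)$ deletions for all $k$ at once, even for general one-parameter convex $M$-estimators. No ranking can guarantee a factor below $4/3$.

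## 1 Introduction

A size-$k$ most influential set is a set of $k$ observations whose deletion moves an estimate furthest in a chosen direction. Robustness audits often report the inverse quantity, namely the number of deletions needed to overturn a result. They typically obtain it by ranking the observations and deleting from the top (Broderick et al., 2020; Kuschnig et al., 2021).

Konrad and Kuschnig (2026) compute exact MIS for fixed residualized inputs with Dinkelbach's (1967) method. The problem is equivalent to maximizing a weighted average by dropping $k$ terms, which was studied by Eppstein and Hirschberg (1997) and Kane and Kane (2006). The exact traces of Konrad and Kuschnig pose a puzzle. Optimal sets are frequently not nested, so no ranking recovers them all. Yet greedy selection usually stays close to the optimal influence, although in one trial it falls behind persistently.

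Existing theory does not say how far behind it can fall. Hu et al. (2024) prove that greedy selection succeeds for $k=2$ in a specific cancellation model. Huang et al. (2025) find that it is the only approximation to pass all of their empirical tests. Weiner et al. (2026) accelerate it and give conditions for reproducing the greedy set, rather than the optimal one. We know of no earlier bound on its distance from the optimum that holds for arbitrary inputs and every $k$.

In this paper, we measure that distance in deletions and determine its worst case. The criterion is the size-competitiveness that Chrobak et al. (2008) study for incremental medians, where the optimal deterministic factor is $4$. For influential sets, the constants are much smaller.

### 1.1 Contributions

The paper has three results.

- **Greedy selection.** We determine the worst-case number of greedy deletions needed to match a $k$-MIS, exactly as a function of $k$ and to within one deletion as a function of $k$ and leverage.
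- **Better rankings.** A single ranking achieves the asymptotic factor $14/9$ at all sizes. This holds for every one-parameter $M$-estimator with convex, coercive losses.
- **Limits.** No ranking guarantees a factor below $4/3$ in size, or any positive fraction of the optimal influence at equal size.

### 1.2 Outline

Section 2 sets up the problem, and Section 3 states the guarantees. Section 4 constructs the worst-case datasets. Sections 5 and 6 discuss scope and conclude. The upper bounds are proved in full in the Appendix.

## 2 Linear-Fractional Setting

### 2.1 Model and Estimation

Fix residualized inputs $(\tilde x_i,\tilde y_i)_{i=1}^n$, and let $\hat\beta$ be the least-squares slope through the origin. Observations with $\tilde x_i=0$ affect no estimate and are discarded. Put
$$
w_i=\tilde x_i(\tilde y_i-\hat\beta\tilde x_i),\qquad c_i=\tilde x_i^2>0,\qquad T=\sum_i c_i .
$$
Then $\sum_i w_i=0$. Conversely, any pairs $(w_i,c_i)$ with $c_i>0$ and $\sum_i w_i=0$ arise from $\tilde x_i=\sqrt{c_i}$ and $\tilde y_i=w_i/\sqrt{c_i}$.

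Write $w(S)=\sum_{i\in S}w_i$, and likewise for other vectors. The influence of $S\subsetneq[n]$ is (Konrad and Kuschnig, 2026, Proposition 1)
$$
\Delta(S)=\hat\beta-\hat\beta_{-S}=\frac{w(S)}{G(S)},\qquad G(S)=T-c(S).
$$
Its maximum over $|S|=k$ is $\Delta_k^{\max}$. The *leverage* of $S$ is $c(S)/T$. The Dinkelbach scores $s_i(\eta)=w_i+\eta c_i$ satisfy
$$
\sum_{i\notin S}s_i(\eta)=G(S)\{\eta-\Delta(S)\}. \tag{1}
$$

### 2.2 Rankings and Matching Sizes

**Definition (Matching Size).** For a ranking $\pi=(\pi_1,\dots,\pi_n)$ and $1\le k<n$, let
$$
\tau_\pi(k)=\min\{t<n:\ \Delta(\{\pi_1,\dots,\pi_t\})\ge\Delta_k^{\max}\},
$$
with $\min\varnothing=\infty$.

**Definition (Price of Nestedness).** The price of nestedness is the infimum of all $\alpha$ such that every dataset has a ranking with $\tau_\pi(k)\le\alpha k+o(k)$ for all $k$. The error term may not depend on the data.

The *greedy ranking* repeatedly adds to the deleted set $S$ an observation $j$ that maximizes $\Delta(S\cup\{j\})$. Ties are broken arbitrarily. We write $\tau_{\rm gr}$ for its matching size.

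**Proposition 1 (Greedy Scores).** *Label the observations in greedy order, and let $\eta_j=\Delta([j])$. For $1\le j<n$,*
$$
s_j(\eta_j)\ge 0\qquad\text{and}\qquad s_j(\eta_j)\ge s_i(\eta_j)\quad\text{for all } i>j.
$$
*Moreover, $0=\eta_0\le\eta_1\le\dots\le\eta_{n-1}=\max_S\Delta(S)$.*

*Proof.* By (1), the scores $s_i(\eta_j)$ with $i>j$ sum to zero. Applying (1) to $S=[j-1]\cup\{i\}$ therefore gives
$$
s_j(\eta_j)-s_i(\eta_j)=G(S)\{\eta_j-\Delta(S)\}\ge0 .
$$
Averaging over $i>j$ shows $s_j(\eta_j)\ge0$. Applying (1) to $[j-1]$ gives $s_j(\eta_j)=G([j-1])(\eta_j-\eta_{j-1})$, so the sequence is nondecreasing. Hence all scores are nonnegative at $\eta_{n-1}$, and (1) gives $\Delta(S)\le\eta_{n-1}$ for every $S$. ∎

### 2.3 Limitations of Rankings

Two stronger guarantees fail.

- *Approximation at equal size* is impossible, whichever ranking is used.
- *Singleton rankings*, based on $w_i$ or on $\Delta(\{i\})$, have no bound on their matching size in terms of $k$.

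**Example (A Masked Pair).** Take $h\ge2$ points with $(w,c)=(1,\sigma^3)$, a pair with $(\sigma,1-\sigma^2)$, and one point with $(-h-2\sigma,\,2\sigma^2-h\sigma^3)$. Let $\sigma\to0$.

Each of the first $h$ points has influence tending to $1/2$, and each member of the pair has influence tending to $0$. The pair together has influence $1/\sigma$, while every set that does not contain it has bounded influence. Any ranking therefore captures a vanishing fraction of the optimum at size one or at size two. Singleton rankings delete all $h$ points first, so they have $\tau(2)=n-1$.

## 3 Guarantees

### 3.1 Sharp Bounds for Greedy Selection

**Theorem 1 (Greedy Matching Size).**

*(a) For every dataset, every $1\le k<n$, and every $k$-MIS with leverage $\lambda$,*
$$
\tau_{\rm gr}(k)\le\min\left\{2k-1,\ \left\lceil\frac{2k}{1+\sqrt{1-\lambda}}\right\rceil\right\}.
$$

*(b) For every $k\ge1$ and $\lambda\in(0,1)$, some dataset has a unique $k$-MIS, of leverage $\lambda$, and*
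$$
\tau_{\rm gr}(k)\ge\left\lfloor\frac{2k}{1+\sqrt{1-\lambda}}\right\rfloor .
$$
*For $\lambda$ close to $1$, the right-hand side equals $2k-1$.*

*Proof sketch.* Evaluate all scores at the optimal influence. A greedy deletion is wasteful to the extent that its score falls below those of the MIS members that were missed. When it was deleted, however, its score was at least theirs. The missed members must therefore have larger curvature, and the total waste forces a curvature gap.

An invariant along the greedy path bounds this gap from below, and also limits the waste of each single deletion. The leverage of the MIS ties the two estimates together. Appendix A1 proves (a), and Section 4 proves (b). ∎

**Remark 3.1 (Moderate leverage).** The factor is $1+\lambda/4+O(\lambda^2)$. Apart from rounding, greedy selection needs at most $2.7\%$ more deletions if the MIS has a tenth of the total leverage, and at most $17.2\%$ more if it has half.

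**Remark 3.2 (Persistent failure).** For $2k\le n$, the greedy trace satisfies $\eta_k\le\Delta_k^{\max}\le\eta_{2k-1}$. The vertical gap between the greedy and exact traces is unbounded, but their horizontal gap is at most $k-1$.

### 3.2 The Best Ranking

The next upper bound does not need the ratio form. Let $\ell_i:\mathbb R\to\mathbb R$ be convex, with $\ell_i(\beta)\to\infty$ as $|\beta|\to\infty$. Let $\hat\beta_{-S}$ be the smallest minimizer of $\sum_{i\notin S}\ell_i$, and set $\Delta(S)=\hat\beta-\hat\beta_{-S}$. This covers least-squares, Huber and quantile regression with one coefficient.

With $\ell_i'$ the right derivative, the scores $s_i(\eta)=-\ell_i'(\hat\beta-\eta)$ are nondecreasing in $\eta$, and
$$
\Delta(S)\ge\eta\iff\sum_{i\notin S}s_i(\eta)\le0. \tag{2}
$$

**Theorem 2 (Price of Nestedness).**

*(a) For every such estimator and dataset, there is a ranking $\pi$ with*
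$$
\tau_\pi(k)\le\tfrac{14}{9}k+8\sqrt k\qquad\text{for all }1\le k<n .
$$

*(b) For every $k\ge1$, there is a least-squares dataset on which every ranking satisfies $\tau_\pi(k)+\tau_\pi(2k)\ge4k$.*

*Consequently, the price of nestedness lies in $[4/3,\,14/9]$.*

*Proof sketch.* Allowing fractional deletions turns the search for a nested sequence into a linear program. We convert any multipliers for that program into multipliers for the separate, non-nested problems, at a loss of $14/9$. This proves feasibility. Rounding at the sizes $1,4,9,\dots$ costs $O(\sqrt k)$ further deletions. Appendix A2 proves (a), and Section 4 proves (b). ∎

**Remark 3.3 (Computation).** Given the optimal influence values and the scores at those values, the ranking is found by solving $O(\sqrt n)$ linear programs of polynomial size.

## 4 Worst-Case Designs

One family of datasets proves both lower bounds. Fix $m\ge1$, $\sigma\in(0,1)$, and $0<\varepsilon<\min\{\sigma^2,1-\sigma\}$.

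| Type | Number | $w_i$ | $c_i$ |
|---|---|---|---|
| Score points | $m$ | $1$ | $\varepsilon$ |
| Curvature points | $m$ | $\sigma$ | $1-\sigma^2$ |
| Balancing point | $1$ | $-m(1+\sigma)$ | $m(\sigma^2-\varepsilon)$ |

Here $T=m$. Proper subsets containing the balancing point have negative influence. Deleting $i$ score points and $j$ curvature points has influence
$$
\Delta(i,j)=\frac{i+\sigma j}{m-\varepsilon i-(1-\sigma^2)j},
$$
so that
$$
\Delta(i,j)\ge1/\sigma\iff(\sigma+\varepsilon)i+j\ge m. \tag{3}
$$
The curvature points thus form the unique $m$-MIS. Its influence is $1/\sigma$ and its leverage is $1-\sigma^2$.

### 4.1 Greedy Selection

*Proof of Theorem 1(b).* Take $m=k$ and $\sigma=\sqrt{1-\lambda}$. At $\varepsilon=0$, the inequality $\Delta(i,0)>\Delta(i-1,1)$ is equivalent to $i<k/(1+\sigma)$. For small $\varepsilon$, greedy selection therefore starts with $i_0=\lceil k/(1+\sigma)\rceil-1<k$ score points.

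By (3), a prefix that matches the MIS has length $i+j\ge k+(1-\sigma-\varepsilon)i$. In particular, it includes the first $i_0$ deletions, so $i\ge i_0$. For small $\varepsilon$,
$$
\tau_{\rm gr}(k)\ge k+(1-\sigma-\varepsilon)i_0>\frac{2k}{1+\sigma}-1 .
$$
The claim follows because $\tau_{\rm gr}(k)$ is an integer. ∎

### 4.2 Arbitrary Rankings

*Proof of Theorem 2(b).* Take $m=2k$, $\varepsilon=\sigma^3$, and $\sigma$ small. We may assume that both matching sizes are finite.

We have $\Delta_k^{\max}\ge\Delta(k,0)>1/2$. If $2i+j<2k$, then $\Delta(i,j)\to i/(2k-j)<1/2$ as $\sigma\to0$. So if the first prefix matching $\Delta_k^{\max}$ has $i$ score points, then $\tau_\pi(k)\ge2k-i$.

By (3), $\Delta_{2k}^{\max}>\Delta_k^{\max}$, so any prefix matching $\Delta_{2k}^{\max}$ also contains these $i$ points. Once $2k(\sigma+\varepsilon)<1$, (3) forces it to contain every curvature point as well. Hence $\tau_\pi(2k)\ge2k+i$. ∎

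## 5 Discussion

### 5.1 Practical Use

A greedy audit is usually read as one-sided evidence: it exhibits a harmful set but does not exclude a much smaller one. For fixed residualized inputs, Theorem 1 supplies the other side. If greedy selection first reaches a given change after $t$ deletions, then no set with fewer than $(t+1)/2$ observations reaches it. This can be read off a reported greedy count without access to the data.

### 5.2 Limitations

We have not determined the price of nestedness exactly. The gap between $4/3$ and $14/9$ remains open.

The restriction to one refitted parameter cannot simply be dropped. Consider the slope of a regression whose intercept is also refitted. Take $M\ge2$ observations at $(0,0)$, one at $(1,1)$, and one at $(1+\varepsilon,-1)$. Let $\varepsilon\to0$, and consider only deletions that leave the slope identified.

Deleting $(1,1)$ has influence tending to $1$. Deleting some, but not all, of the origin points has influence tending to $0$. Deleting all of them has influence tending to infinity, and no other deletion does. Every ranking therefore has either $\tau(1)=M$ or $\tau(M)=\infty$.

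### 5.3 Extensions

The proof of Theorem 2(a) uses only that the scores are monotone. Exploiting their linearity may close the gap, and we conjecture that the price for least squares is $4/3$. It would also be useful to find design conditions that restore a bounded matching size when controls are refitted.

## 6 Conclusion

For linear-fractional influence, non-nestedness can cost an arbitrary factor in influence but only a small factor in deletions. Greedy selection pays less than two, and its sharp factor is $2/(1+\sqrt{1-\lambda})$ up to rounding. The best ranking has a strictly smaller worst-case factor, which is at least $4/3$.

## Impact Statement

These results are mathematical. They clarify what a sequential deletion audit certifies, and should not be applied to audits that refit additional parameters.

## A1 Proof of Theorem 1(a)

### Problem Formulation

Label the observations in greedy order. Let $O$ be a $k$-MIS with leverage $\lambda$, and put $\eta^\star=\Delta(O)$ and $\sigma=\sqrt{1-\lambda}$. Then $G(O)=\sigma^2T$.

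By Proposition 1, $\tau_{\rm gr}(k)$ is finite. There is nothing to prove if $\tau_{\rm gr}(k)\le k$, which always holds for $k=1$. So let $k\ge2$ and $t=\tau_{\rm gr}(k)-1\ge k$. We must show that
$$
t<\frac{2k}{1+\sigma}\qquad\text{and}\qquad t\le2k-2 .
$$

Write $p_i=s_i(\eta^\star)$. For $0\le j\le t$, write $G_j=G([j])$ and $u_j=\eta^\star-\eta_j>0$. Equation (1) and Proposition 1 give three facts.

- We have $\sum_{i>j}p_i=G_ju_j$ for $j\le t$.
- We have $p_j=s_j(\eta_j)+c_ju_j>0$ for $1\le j\le t$.
- The set $O$ consists of $k$ largest values of $p$. Indeed, $\sum_{i\notin S}p_i\ge0$ whenever $|S|=k$, with equality for $S=O$.

Let $A=[t]\setminus O$ be the stray deletions and $B=O\setminus[t]$ the missed members. Then
$$
|A|-|B|=t-k\ge0,\qquad p(B)-p(A)=G_tu_t>0,
$$
so both sets are nonempty. Multiplying all $(w_i,c_i)$ by a positive constant changes neither influence nor leverage. We may thus assume $p(B)=|B|$.

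Call $j\in[t]$ *small* if $p_j\le1$. By the third fact, every $j\in A$ is small. Define
$$
a=p(A),\qquad b=|B|-a=G_tu_t,\qquad \bar c=\frac{c(B)}{|B|},\qquad E=|A|-a .
$$
Since $b>0$, we have $E>t-k$. Finally, put
$$
H=G_t-b\bar c=G(O)-c(A)+a\bar c\ \ge\ a\bar c>0. \tag{A.1}
$$
This is the curvature that remains if, after step $t$, we reach $\eta^\star$ by deleting a fraction $b/|B|$ of each member of $B$.

### Proof

**Step 1: an invariant along the greedy path.** For $0\le j\le t$, let
$$
L_j=b+\sum_{i=j+1}^t\min\{1,p_i\}.
$$
Then
$$
0<L_j\le G_ju_j,\qquad L_0\le b+a+(k-|B|)=k. \tag{A.2}
$$
For $1\le j\le t$, let $\gamma_j=s_j(\eta_j)/u_j\ge0$. Proposition 1 gives
$$
\gamma_j=\frac{p_j}{u_j}-c_j\ge\frac{p_i}{u_j}-c_i\quad(i>j),\qquad \gamma_j\ge\frac1{u_j}-\bar c, \tag{A.3}
$$
where the last inequality averages over $i\in B$. For $j\le l\le t$, (1) gives $\sum_{j<i\le l}s_i(\eta_j)=G_l(u_j-u_l)$. Hence
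$$
G_l\,(1-u_l/u_j)\le(l-j)\gamma_j. \tag{A.4}
$$

We show by backward induction that
$$
\gamma_jL_j\ge H\qquad(1\le j\le t). \tag{A.5}
$$
If no small index follows $j$, then $L_j=t-j+b$. By (A.4) with $l=t$ and by (A.3),
$$
\gamma_jL_j\ge\Big(G_t-\frac b{u_j}\Big)+b\Big(\frac1{u_j}-\bar c\Big)=H .
$$
Otherwise, let $l$ be the first small index after $j$. Using (A.3), (A.4) and (A.2) in turn,
$$
\gamma_l-\gamma_j\le p_l\Big(\frac1{u_l}-\frac1{u_j}\Big)\le\frac{p_l(l-j)\gamma_j}{G_lu_l}\le\frac{p_l(l-j)\gamma_j}{L_l}.
$$
Since $p_l(l-j)\le(l-j-1)+p_l=L_j-L_l$, we obtain $\gamma_jL_j\ge\gamma_lL_l\ge H$. This proves (A.5).

In particular, for $1\le j\le t$,
$$
p_j\ge\gamma_ju_j\ge Hu_j/L_j\ge H/G_j\ge H/T. \tag{A.6}
$$

**Step 2: a score shortfall forces a curvature gap.** For small $j$, define
$$
\omega_j=\frac1{p_j}-1\ge0,\qquad \kappa_j=\bar c-\frac{c_j}{p_j}.
$$
By the definition of $E$ and by (A.1),
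$$
\sum_{j\in A}p_j\omega_j=E,\qquad \sum_{j\in A}p_j\kappa_j=H-\sigma^2T. \tag{A.7}
$$
By (A.3), the number $1/u_j=(\gamma_j+c_j)/p_j$ is at most $\gamma_j+\bar c$. It is also at most $(\gamma_j+c_l)/p_l$ for every small $l>j$. Equivalently,
$$
\kappa_j-\gamma_j\omega_j\ge0,\qquad \kappa_j-\gamma_j\omega_j\ge\kappa_l-\gamma_j\omega_l. \tag{A.8}
$$

Let $\bar\omega_j$ be the maximum of $\omega_l$ over small $l\ge j$, and let $\Omega$ be the maximum over all small indices. By $E>0$ and (A.6),
$$
0<\Omega\le T/H-1 .
$$
For $0\le v<\Omega$, set $\Lambda(v)=L_l$, where $l$ is the last small index with $\omega_l>v$. A small $j$ has $\bar\omega_j>v$ exactly when $j\le l$. Therefore
$$
\sum_{j\in A:\ \bar\omega_j>v}p_j\le L_0-\Lambda(v)\le k-\Lambda(v). \tag{A.9}
$$

Put $\Phi(x)=H\int_0^x dv/\Lambda(v)$. We claim that every small $j$ satisfies
$$
\kappa_j\ge\frac{\omega_j}{\bar\omega_j}\,\Phi(\bar\omega_j), \tag{A.10}
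$$
where the right-hand side is zero if $\bar\omega_j=0$.

Again use backward induction. Let $l$ maximize $\omega_l$ among small $l>j$. Then $\bar\omega_l=\omega_l$, so $\kappa_l\ge\Phi(\omega_l)$. If no such index exists, use the values $\omega_l=\kappa_l=0$, for which (A.8) still holds.

If $\omega_j\ge\omega_l$, then $\bar\omega_j=\omega_j$ and $\Lambda=L_j$ on $[\omega_l,\omega_j)$. By (A.8) and (A.5),
$$
\kappa_j\ge\Phi(\omega_l)+(\omega_j-\omega_l)H/L_j=\Phi(\omega_j).
$$
If $\omega_j<\omega_l$, then $\bar\omega_j=\omega_l$. Average the two inequalities in (A.8), with weight $\omega_j/\omega_l$ on the second. This gives $\kappa_j\ge(\omega_j/\omega_l)\kappa_l$, and (A.10) follows.

**Step 3: the leverage bound.** Let $N=k/(1+\sigma)^2$. By (A.10),
$$
\omega_j-\frac{N\kappa_j}{H}\le\int_0^{\bar\omega_j}\Big(1-\frac N{\Lambda(v)}\Big)_+dv .
$$
Multiply by $p_j$ and sum over $A$. By (A.7) and (A.9),
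$$
E-N\Big(1-\frac{\sigma^2T}{H}\Big)\le\int_0^\Omega\{k-\Lambda(v)\}\Big(1-\frac N{\Lambda(v)}\Big)_+dv .
$$
For every $x>0$,
$$
(k-x)(1-N/x)=k+N-x-kN/x\le(\sqrt k-\sqrt N)^2=N\sigma^2 .
$$
Using $\Omega\le T/H-1$, we conclude that
$$
E\le N\Big(1-\frac{\sigma^2T}H\Big)+N\sigma^2\Big(\frac TH-1\Big)=k\,\frac{1-\sigma}{1+\sigma}.
$$
Thus $t<k+E\le2k/(1+\sigma)$.

**Step 4: the last deletion.** Apply (A.10) to an index with $\omega_j=\Omega$. Together with (A.1), it gives $\Phi(\Omega)\le\kappa_j<\bar c\le H/a$. Hence $\int_0^\Omega dv/\Lambda(v)<1/a$.

Let $a(v)=\sum_{j\in A:\,\omega_j>v}p_j\le a$. By (A.9), $\Lambda(v)\le k-a(v)$. Therefore
$$
E=\int_0^\Omega a(v)\,dv\le\int_0^\Omega\frac{a(v)\{k-a(v)\}}{\Lambda(v)}\,dv<\frac1a\max_{0\le x\le a}x(k-x).
$$
If $a\le k/2$, this reads $E<k-a$, that is, $|A|\le k-1$. Since $|B|\ge1$, we get $t=k+|A|-|B|\le2k-2$.

If $a>k/2$, it gives $E<k^2/(4a)<k/2$. Then $t<3k/2\le2k-1$, because $k\ge2$. ∎

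## A2 Proof of Theorem 2(a)

### Problem Formulation

Let $\alpha=14/9$ and $J=\lceil\sqrt{n-1}\rceil$. For $j\in[J]$, put
$$
k_j=\min\{j^2,n-1\},\qquad \xi_j=\max_{1\le k\le k_j}\Delta_k^{\max},\qquad s_{ij}=s_i(\xi_j).
$$
Each row $(s_{ij})_j$ is nondecreasing. By (2), there are sets $O_j$ with $|O_j|\le k_j$ and $\sum_{i\notin O_j}s_{ij}\le0$.

We first seek retained fractions $1\ge\psi_{i1}\ge\dots\ge\psi_{iJ}\ge0$ such that
$$
\sum_i\psi_{ij}s_{ij}\le0,\qquad \sum_i(1-\psi_{ij})\le\alpha k_j\qquad(j\in[J]). \tag{A.11}
$$
The proof borrows two standard devices: ironing by a concave majorant (Myerson, 1981), and rounding at a vertex of a linear program (Lenstra et al., 1990).

### Proof

**Lemma 1 (Transfer of Multipliers).** *For any $\mu,\nu\in(0,\infty)^J$, there is $\mu'\in[0,\infty)^J$ with the following property. Every nondecreasing $s\in\mathbb R^J$ admits a nonincreasing $\psi\in[0,1]^J$ such that*
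$$
\sum_j\{\mu_j\psi_js_j+\nu_j(1-\psi_j)\}\le\sum_j\min\{\mu_j's_j,\ \alpha\nu_j\}.
$$

*Proof.* Say that $x$ *precedes* $y$ on an interval of indices if they have equal totals there and each initial partial sum of $x$ is at least that of $y$. Summation by parts then gives $\sum x_jf_j\le\sum y_jf_j$ on that interval for every nondecreasing $f$.

*Construction of $\mu'$.* Take the least concave majorant of the points $(\sum_{l\le j}\mu_l,\sum_{l\le j}\nu_l)$ for $0\le j\le J$. Let $\theta_j>0$ be its slope over the $j$th step. The slopes are nonincreasing. Call the maximal intervals of constant slope *blocks*. On each block, $\tilde\mu_j=\theta_j\mu_j$ precedes $\nu$.

Starting from $Q_0=0$, define
$$
q_j=\min\{Q_{j-1}+\tilde\mu_j,\ \tfrac54\nu_j\},\qquad Q_j=Q_{j-1}+\tilde\mu_j-q_j .
$$
Thus $Q_j=(Q_{j-1}+\tilde\mu_j-\frac54\nu_j)_+$. On every final segment of a block, the total of $\tilde\mu$ is at most that of $\nu$. Hence $Q_j=0$ at the end of each block.

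Cut the indices into *runs* after each $j$ with $Q_j=0$. On each run, $\tilde\mu$ precedes $q$, and $q_j=\frac54\nu_j$ except possibly at the last index. Set
$$
\hat\mu_j=\tfrac59\nu_j+\tfrac49q_j,\qquad \mu'_j=\hat\mu_j/\theta_j .
$$

On each block $\mu$ precedes $\mu'$, so $\sum\mu_j\min\{s_j,0\}\le\sum\mu_j'\min\{s_j,0\}$. The sequence $z_j=\max\{s_j,0\}/\theta_j$ is nondecreasing. It therefore suffices to find a nonincreasing $\psi\in[0,1]^J$, equal to $1$ where $z_j=0$, with
$$
\sum_j\{\tilde\mu_j\psi_jz_j+\nu_j(1-\psi_j)\}\le\sum_j\min\{\hat\mu_jz_j,\ \alpha\nu_j\}. \tag{A.12}
$$

*Construction of $\psi$.* Let
$$
F(z)=\begin{cases}z,&0\le z\le1,\\[2pt] \max\{z(14-5z)/9,\ 5/9\},&z>1.\end{cases}
$$
This function increases up to $7/5$ and is nonincreasing afterwards. It satisfies $F(1)=F(9/5)=1$, and $F(z)/z$ is nonincreasing.

Consider a run whose last value of $z$ is $Z$. Put $d=1$ if $Z\le9/5$, and $d=F(Z)\in[5/9,1)$ otherwise. On this run, define
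$$
f_j=\min\{F(z_j),F(Z)\},\qquad \psi_j=f_j/z_j,\qquad g_j=\tfrac59\min\{1,z_j/d\},
$$
with $0/0=1$. These sequences have the following properties.

- The sequence $\psi$ is nonincreasing on $[J]$. It is so within each run, it never exceeds $F(z_j)/z_j$, and it equals that value at the end of a run.
- The sequence $g$ is nondecreasing on $[J]$, because $d$ is nonincreasing across runs.
- We have $f_j=z_j$ if $z_j\le d$, and $f_j\ge d$ otherwise. Hence $g_j=\frac59\min\{1,f_j/d\}$.
- Within a run, $f_j=\min_{[z_j,Z]}F$ is nondecreasing. Since $d\ge5/9$, so is $f_j-g_j$.

Because $\tilde\mu$ precedes $q$ on runs and $\nu$ on blocks,
$$
\sum_j\tilde\mu_jf_j\le\sum_jq_j(f_j-g_j)+\sum_j\nu_jg_j .
$$
Write $q_j=\frac54\rho_j\nu_j$ with $\rho_j\in[0,1]$, and drop the index. Then (A.12) follows from the termwise inequality
$$
\tfrac54\rho(f-g)+g+1-\psi\le\min\{\tfrac59(1+\rho)z,\ \tfrac{14}9\}. \tag{A.13}
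$$
The left side is affine in $\rho$, and the right side is concave. So it suffices to check $\rho=1$ at every index, and $\rho=0$ at the last index of a run.

*The case $\rho=0$, $z=Z$.* If $z\le1$, both sides equal $5z/9$. If $z>1$, the left side is $\frac{14}9-\psi$, and $\psi\ge\max\{0,(14-5z)/9\}$ gives the claim.

*The case $\rho=1$.* If $z\le d$, then $\psi=1$ and $g\ge5z/9$. The left side is then at most $10z/9\le10/9$.

If $z>d$, then $g=5/9$ and $5/9\le f\le F(z)$. The left side equals $\frac{31}{36}+f\,(\frac54-\frac1z)$, which is affine in $f$. We check the possible endpoints.

- At $f=5/9$, it equals $\frac{14}9-\frac5{9z}$. This is also at most $10z/9$, because $10z^2-14z+5>0$.
- At $f=z\le1$, it equals $\frac54z-\frac5{36}\le\frac{10}9z\le\frac{10}9$.
- At $f=z(14-5z)/9$, it equals
$$
\frac{14}9-\frac{(5z-9)^2}{36}=\frac{10z}9-\frac{25(z-1)^2}{36}.
$$

This proves (A.13), and with it the lemma. ∎

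**Step 1: fractional feasibility.** The arrays $\psi$ with nonincreasing rows in $[0,1]$ form a compact convex set. If none satisfies (A.11), strict separation gives $\mu,\nu\ge0$ such that every such array has
$$
\sum_{i,j}\{\mu_j\psi_{ij}s_{ij}+\nu_j(1-\psi_{ij})\}>\alpha\sum_j\nu_jk_j .
$$
By compactness, we may perturb $\mu$ and $\nu$ to be strictly positive. Applying Lemma 1 to each row produces an array for which the left side is at most
$$
\sum_{i,j}\min\{\mu_j's_{ij},\alpha\nu_j\}\le\sum_j\Big\{\mu_j'\sum_{i\notin O_j}s_{ij}+\alpha\nu_j|O_j|\Big\}\le\alpha\sum_j\nu_jk_j .
$$
This is a contradiction, so (A.11) is feasible.

**Step 2: rounding.** Set $S_{J+1}=[n]$, and proceed for $j=J,\dots,1$. Consider the arrays with columns $1,\dots,j$ that have nonincreasing rows in $[0,1]$, satisfy the corresponding $2j$ constraints of (A.11), and equal $1$ in every row outside $S_{j+1}$. They form a polytope, which is nonempty for $j=J$ by Step 1.

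Choose a vertex $\psi$ and set
$$
S_j=\{i:\psi_{ij}<1\}\subseteq S_{j+1}.
$$
Rows outside $S_j$ equal $1$ throughout. Deleting the last column therefore shows that the next polytope is nonempty.

At most $2j$ rows of the vertex are non-integral. To see this, note that each row lies in a simplex whose vertices are its $0/1$ points, so a non-integral row can be moved both ways along some direction. With more than $2j$ such rows, a nonzero combination of these moves would preserve all $2j$ constraint sums. That is impossible at a vertex. Consequently,
$$
|S_j|\le\alpha k_j+2j .
$$

Now let $S_j'=\{i\in S_j:s_{ij}>0\}$. These sets are nested, because the scores are nondecreasing in $j$. They are proper subsets of $[n]$, because some $i\notin O_j$ has $s_{ij}\le0$. For the vertex chosen at stage $j$, a termwise comparison gives
$$
\sum_{i\notin S_j'}s_{ij}\le\sum_i\psi_{ij}s_{ij}\le0 .
$$
By (2), $\Delta(S_j')\ge\xi_j$.

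**Step 3: the ranking.** Let $\pi$ be any ranking that has every $S_j'$ as a prefix. Given $k<n$, take $j=\lceil\sqrt k\rceil$. Then $k\le k_j\le k+2\sqrt k$ and $j\le2\sqrt k$. Hence $\xi_j\ge\Delta_k^{\max}$, and
$$
\tau_\pi(k)\le|S_j'|\le\tfrac{14}9(k+2\sqrt k)+4\sqrt k\le\tfrac{14}9k+8\sqrt k . \qquad ∎
$$
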